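# Query Optimal Algorithms For Low Rank Approximation of Kernel Matrices in Schatten Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, up to logarithmic factors, how many entries of an $n\times n$ positive semi-definite matrix must be read to find a rank $k$ matrix whose Schatten-$p$ error is within $1+\epsilon$ of the best possible. For $1\le p\le 2$ the answer is $\min\{n^2,nk/\epsilon\}$. For every fixed $p>2$ it is
$$\min\Big\{n^2,\ n^{2-2/p}(k/\epsilon)^{2/p}+n^{1-2/p}k^{1+2/p}/\epsilon^2\Big\}.$$
A single randomized algorithm, which is given a query budget but not $p$, attains all of these bounds. It combines Nyström sampling with bias-corrected estimates of the moments of a Schur complement. Our lower bounds hold for all adaptive randomized algorithms.

## 1 Introduction

In this work we study how to approximate a symmetric positive semi-definite (SPSD) matrix $A$ by a low rank matrix when each entry of $A$ is expensive to obtain. The algorithm chooses entries one at a time. It must return a rank $k$ matrix that is almost as good as the truncated eigendecomposition.

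For example, let $A$ be the kernel matrix of $n$ data points. Kernel PCA calls for small error in the trace norm, and $\tilde O(nk/\epsilon)$ kernel evaluations suffice. Preconditioning calls for small error in the operator norm, and a relative error guarantee then needs $\Omega(n^2)$ evaluations. The Schatten-$p$ norms connect these two cases.

Musco and Woodruff [1] showed that the Frobenius norm, $p=2$, needs only a near-linear number of entries, and asked which stronger guarantees are possible without reading the whole matrix. Bakshi, Chepurko and Woodruff [2] obtained the tight bound for $p=2$. Epperly [3, Section 11.2] raises the question for general $p>1$. Our contributions are as follows.

1. We give an algorithm that achieves the bounds in the abstract for all $n,k,\epsilon$ and every fixed $p\in[1,\infty)$. One run serves all values of $p$ at once.
2. *The main idea is to reduce the eigenproblem of $A$ to a small Schur complement, and to estimate that complement from products of independent noisy factors.* Independence removes a bias that is harmless for $p\le2$ and too costly for $p>2$.
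3. We prove matching lower bounds. For $p>2$ they reveal two regimes. The cost grows as $\epsilon^{-2/p}$ down to $\epsilon=(k/n)^{p/(2p-2)}$, and as $\epsilon^{-2}$ after that. A constant fraction of the matrix must be read once $\epsilon\le(k/n)^{1/2+1/p}$.
4. We show how to multiply an SPSD matrix by a block of vectors from few entries, with an error that is nearly orthogonal to every fixed direction.

As far as we know, matching bounds for unrestricted randomized algorithms were previously available only for $p=2$ and $p=\infty$.

**Notation.** The eigenvalues of $A$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>n$. The best rank $k$ approximation is $A_k$. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm of the singular values $\sigma_i(\cdot)$, and $\mathrm{OPT}=\|A-A_k\|_p$. The rows of matrices $X,Y$ are $x_i^\top,y_i^\top$. The symbol $\lesssim$ hides constants that depend only on $p$, and $\tilde O$ hides powers of $\log n$. We set $\ell=\lceil c_0\log n\rceil$ for a large absolute constant $c_0$. An event holds w.h.p. if it fails with probability $O(n^{-9})$.

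## 2 Related Work

For the trace norm, ridge leverage score sampling [4] uses $\tilde O(nk/\epsilon)$ entries. Methods that select columns are known to need $\Omega(k/\epsilon)$ of them [5], but this does not constrain algorithms that read scattered entries. For the Frobenius norm, [1] proved an upper bound of $\tilde O(nk/\epsilon^{2.5})$ and a lower bound of $\Omega(nk/\epsilon)$, and [2] closed the gap.

Both papers also give operator norm guarantees with an additive Frobenius term. With Hölder's inequality these lead to a bound of the form $\tilde O(n^{2-2/p})\,\mathrm{poly}(k/\epsilon)$ for $p>2$, and [3] gives a hidden block lower bound for rank one. So the exponent of $n$ at constant $k$ and $\epsilon$ is within reach of earlier techniques. What is new here is the full dependence on $k$ and $\epsilon$, including the second regime. Schatten norm approximation has also been studied when the whole input is read [6] and when exact matrix-vector products are available [7].

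We borrow several tools. Sampling columns by squared length goes back to [8, 9], and [10] shows how to do it for SPSD matrices using only entry queries. Unbiased entrywise sampling is from [11]. Estimating spectral moments with independent factors, and then fitting a measure to them, appears in [12]. A related use of independence to reduce eigenvalue bias appears in [13]. Our first lower bound uses hidden blocks as in [1, 3], and our second uses randomly assigned types as in [14].

## 3 Model for the low rank approximation problem

The algorithm knows $n,k,p$ and $\epsilon\in(0,1]$. In each round it picks a pair $(i,j)$, possibly at random and depending on earlier answers, and receives $A_{ij}$. A matrix $B$ of rank at most $k$ is *good* if
$$\|A-B\|_p\le(1+\epsilon)\,\mathrm{OPT}.$$
On every SPSD input the algorithm must return a good matrix with probability at least $2/3$. We count the worst case number of queries and allow exact arithmetic. Define
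$$q_p=\begin{cases}k/\epsilon,&1\le p\le2,\\ n^{1-2/p}(k/\epsilon)^{2/p}+k(k/n)^{2/p}/\epsilon^2,&p>2,\end{cases}\qquad Q_p=n\min\{n,q_p\}.$$

Our algorithm takes an integer $q\ge2k$ and makes $\tilde O(nq)$ queries. It is stopped if it exceeds this budget. If $q\ge n/2$, or if $n$ is below an absolute constant, it reads the entire matrix. We exclude these cases from now on and write $\tau_q=\|A-A_q\|_F$.

## 4 Structure of the Nyström residual

We start from two published algorithms, each of which makes $\tilde O(nq)$ queries.

* With probability at least $0.95$, the algorithm of [4] finds a set $\mathcal I$ of $\tilde O(q)$ columns whose Nyström extension $N=A_{:,\mathcal I}A_{\mathcal I,\mathcal I}^{+}A_{\mathcal I,:}$ satisfies $\operatorname{tr}(A-N)\le2\operatorname{tr}(A-A_q)$.
* With probability at least $0.9$, the algorithm of [1] finds $L$ with $\|A-L\|_F\le2\tau_q$. We may symmetrize $L$.

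The residual $A-N$ is SPSD. Hence its diagonal entries $d_i$, which cost $n$ queries, certify that $|A_{ij}-N_{ij}|\le\sqrt{d_id_j}$. If all $d_i$ vanish then $A=N$ and we return $N_k$. This case is the principal submatrix test used for exact completion in [15].

Otherwise let $d=\sum_i d_i\le2\sqrt n\,\tau_q$ and $\omega_i=d_i/d$. Obtain $\bar A$ by moving each $L_{ij}$ to the nearest point of the interval $N_{ij}\pm\sqrt{d_id_j}$. This interval contains $A_{ij}$, so $T=A-\bar A$ satisfies
$$\|T\|_F\le2\tau_q,\qquad T_{ij}^2\le4d^2\omega_i\omega_j.$$

Next, average $T_{ij}^2/(\omega_i\omega_j)$ over $\ell n$ pairs drawn from $\omega\otimes\omega$, and call the result $f$. Put $\tau^2=2f+4d^2/n$. By the scalar case of Corollary A.2, w.h.p.
$$\|T\|_F^2\le\tau^2\le3\|T\|_F^2+8d^2/n\le44\tau_q^2.$$
This establishes the following.

**Proposition 4.1.** *With $\tilde O(nq)$ queries and probability at least $0.84$, we either recover $A$ or find a symmetric $\bar A$, a probability vector $\omega$ and a number $0<\tau\le7\tau_q$ such that $T=A-\bar A$ satisfies*
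$$\|T\|_F\le\tau,\qquad T_{ij}^2\le n\tau^2\omega_i\omega_j.\tag{1}$$

To *expose* a set of indices means to read those rows and columns of $A$ and copy them into $\bar A$. This sets entries of $T$ to zero, so it preserves (1).

## 5 Algorithms for noisy matrix products

Let $r_j=\sum_iT_{ij}^2$ and $\eta_0=\tau/\sqrt q$. The first step is to find the long columns of $T$. The proofs for this section are in Appendix B.

**Lemma 5.1.** *With $\tilde O(nq)$ queries we find and read, w.h.p., a set $S_0$ of at most $2\ell q$ columns of $T$ with two properties. It contains every $j$ with $r_j>\eta_0^2$. Also, $\|Tx\|\le\eta_0\|x\|$ for every $x$ orthogonal to these columns.*

We expose $S_0$, so that from now on $r_j\le\eta_0^2$ for all $j$.

To estimate $TX$ we must choose sampling probabilities. The leverage scores of $X$ are not enough, because the mass of $T$ may line up with a single direction of $X$. The next lemma balances the variance over all directions.

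**Lemma 5.2.** *Let $X$ be a known $n\times m$ matrix with $\|X\|\le1$ and $m\le2\ell q$. With $\tilde O(nq)$ queries we find, w.h.p., a probability vector $\pi$ such that, for some $\kappa=O(\log^2n)$,*
$$\kappa\pi_j\ge\max\Big\{\frac1n,\ \omega_j,\ \frac{\|x_j\|^2}m\Big\},\qquad\sum_j\frac{r_j}{\pi_j}x_jx_j^\top\preceq\kappa\tau^2I.\tag{2}$$

> **Algorithm 5.1: PRODUCT$(X,S)$**
>
> **Input:** A matrix $X$ as in Lemma 5.2 and a set $S$ of $\tilde O(q)$ indices.
> **Output:** An estimate of $AX$.
>
> 1. Expose $S$ and compute $\pi$ from Lemma 5.2. Let $g$ be a large constant times $\kappa^2\ell^2$.
> 2. Query each ordered pair $(i,j)$ independently with probability $\pi_{ij}=\min\{1,gnq\,\pi_i\pi_j\}$.
> 3. Set $\widehat T_{ij}=T_{ij}/\pi_{ij}$ on the queried pairs and zero elsewhere. Return $(\bar A+\widehat T)X$.

**Theorem 5.3.** *W.h.p. PRODUCT makes $\tilde O(nq)$ queries. Write its output as $AX+E$. Each of the following holds w.h.p.*

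* *(a) $\|E\|\le\eta_0$.*
* *(b) $\|X^\top E\|\le\eta_0\sqrt{m/n}$.*
* *(c) $\|y^\top E\|\le\eta_0\sqrt{m/q}\,\|y\|$ for any vector $y$ fixed in advance.*
* *(d) $\|Y^\top E\|\le\eta_0\sqrt{m/q}$ for any $n\times m$ matrix $Y$, fixed in advance, with $\|Y\|\le1$ and $\|y_i\|^2\le m/q$ for all $i\notin S$.*

The algorithm does not need to know $y$ or $Y$.

**Corollary 5.4.** *With $\tilde O(nq)$ queries we find, w.h.p., a symmetric matrix $\widehat A$ with eigenvalues $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ and a number $\eta$ such that*
$$\|A-\widehat A\|\le\eta,\qquad\widehat\lambda_{2q+1}\le\eta,\qquad\eta_0\le\eta\le15\tau_q/\sqrt q.$$

## 6 Algorithms for low rank approximation

Let $k'$ be the number of indices $i\le k$ with $\widehat\lambda_i\ge100\eta$. If $k'=0$ we return zero. Otherwise put
$$\lambda=\widehat\lambda_{k'},\qquad\rho=\lambda/4,\qquad J=\lceil\log_2n\rceil.$$
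Let the columns of $X$ be orthonormal eigenvectors of $\widehat A$ for all eigenvalues at least $\lambda/10$. Their number $m$ is at most $2q$. With $P=I-XX^\top$, define
$$H=X^\top AX,\qquad C=PAX,\qquad D=PAP,\qquad\Gamma_j=C^\top D^jC.$$
Then
$$A=XHX^\top+CX^\top+XC^\top+D,\qquad\|C\|\le\eta,\qquad0\preceq D\preceq(\rho/2)I.\tag{3}$$

Ignoring $C$ shifts eigenvalues by about $\eta^2/\lambda$. This can add $k\eta^2\lambda^{p-2}$ to the $p$th power of the error, whereas we aim for $k\eta^p$. The exact large eigenvalues are the points $z$ at which the Schur complement
$$H-zI+\sum_{j\ge0}\Gamma_jz^{-j-1}$$
is singular. We therefore estimate the small matrices $\Gamma_j$, build a surrogate matrix with nearly the same moments, and extend its eigenvectors to $\mathbb R^n$.

The subroutine ITERATE$(X_0,S)$ uses fresh randomness in every call to PRODUCT, and returns
$$W_0=P\cdot\mathrm{PRODUCT}(X_0,S),\qquad W_j=\rho^jP\cdot\mathrm{PRODUCT}(W_{j-1}/\rho^j,S)\quad(1\le j\le J).$$
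We also set $\xi_j=(j+1)\eta^2\rho^j\sqrt{m/q}$.

> **Algorithm 6.1: Moment Approximation of the Schur Complement (MASC)**
>
> **Input:** $k$, $q$ and an oracle for the entries of $A$.
> **Output:** A matrix $B$ of rank at most $k$.
>
> 1. Compute $\widehat A,\eta,k',\lambda$ and $X$ as above.
> 2. Run ITERATE$(X,\emptyset)$. Let $S$ consist of those $i$ for which row $i$ of some $W_j$ has norm at least $\eta\rho^j\sqrt{m/q}$.
> 3. Run ITERATE$(X,S)$. Using Theorem 5.3(b), form a symmetric estimate $\widehat H$ of $X^\top AX$, and estimates $\widehat\Gamma_j$ of $X^\top AW_j$ for $j\le J$.
> 4. Find any $\widetilde C,\widetilde D$ with $\|\widetilde C\|\le\eta$ and $0\preceq\widetilde D\preceq(\rho/2)I$ whose moments $\widetilde\Gamma_j=\widetilde C^\top\widetilde D^j\widetilde C$ satisfy $\|\widetilde\Gamma_j-\widehat\Gamma_j\|\le10\xi_j$ for $j\le J$.
> 5. Let $\widetilde A=\begin{pmatrix}\widehat H&\widetilde C^\top\\ \widetilde C&\widetilde D\end{pmatrix}$. Put its top $k'$ eigenvalues in the diagonal matrix $M_1$, and the first $m$ rows of the corresponding orthonormal eigenvectors in $F_1$.
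> 6. Run ITERATE$(XF_1,\emptyset)$ and set $Y=XF_1M_1+\sum_{j\le J}W_jM_1^{-j}$.
> 7. Let $Z$ be an orthonormal basis for the range of $Y$. Return $B=Z\cdot\mathrm{PRODUCT}(Z,\emptyset)^\top$.

Step 4 makes no queries. It can be written as a semidefinite feasibility problem of polynomial size (Appendix C).

### 6.1 Query complexity of the MASC algorithm

Errors enter through the moments, through the extension of the eigenvectors, and through the final products. We treat these in turn. The proofs are in Appendices C to F.

**Analysis of the moment estimates.**

**Lemma 6.1.** *W.h.p. $|S|\le4q(J+1)$, $\|\widehat H-H\|\le\eta\sqrt{m/n}$, and $\|\widehat\Gamma_j-\Gamma_j\|\le9\xi_j$ for all $j\le J$. In particular, step 4 is feasible.*

**Analysis of the extension.** Let $Y_0=XF_1M_1+\sum_{j\le J}D^jCF_1M_1^{-j}$ be the noiseless value of $Y$.

**Lemma 6.2.** *On the event of Lemma 6.1 there are an $n\times k'$ matrix $U_1$ with orthonormal columns, determined before step 6, and a number $\delta\le2\eta$ with*
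$$\delta=O\Big(\eta\sqrt{m/n}+\frac{\eta^2}{\lambda}\sqrt{m/q}\Big),\tag{4}$$
*such that the following holds. If*
$$R=A(I-U_1U_1^\top)+\sqrt2\,(Y_0-AU_1)U_1^\top,\qquad e_i=\sigma_i(R)-\lambda_{k'+i},$$
*then $0\le e_i\le25\delta$ and $\sum_ie_i\le25k\delta$.*

**Analysis of the final products.** The next lemma shows that noise is cheap when it avoids the eigenvectors of the residual.

**Lemma 6.3.** *Let $K\succeq0$. Let $E$ have at most $k$ columns and $\|E\|\le\zeta$. Suppose $\|y^\top E\|\le\zeta\sqrt{k/q}$ for every $y$ in an orthonormal eigenbasis of $K$. Then, for every $p\ge1$,*
$$\operatorname{tr}(K+EE^\top)^{p/2}-\operatorname{tr}K^{p/2}\lesssim k\zeta^p+\frac kq\operatorname{tr}K^{p/2}.$$

**Theorem 6.4.** *MASC makes $\tilde O(nq)$ queries. With probability at least $0.8$, simultaneously for all $p\in[1,\infty)$ and $\epsilon\in(0,1]$ with $q\ge q_p$, its output satisfies*
$$\|A-B\|_p\le(1+O_p(\epsilon))\,\|A-A_k\|_p.$$

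## 7 Lower bounds

**Theorem 7.1.** *For each $p\in[1,\infty)$ there is $c_p>0$ such that, whenever $k\le c_pn$ and $\epsilon\le c_p$, every algorithm needs*

* *(a) $\Omega_p(\min\{n^2,\ n^{2-2/p}(k/\epsilon)^{2/p}\})$ queries;*
* *(b) $\Omega(nk/\epsilon)$ queries, if $p\le2$ and $k/\epsilon\le n/\log n$;*
* *(c) $\Omega_p(\min\{n^2,\ n^{1-2/p}k^{1+2/p}/\epsilon^2\})$ queries, if $p>2$.*

The three parts measure the cost of finding sparse eigenvectors, of filling in dense eigenvectors, and of ordering nearly equal eigenvalues. They are proved in Appendix G.

When $p<2$ and $k/\epsilon>n/\log n$, part (a) gives $\Omega_p(Q_p/\log n)$. Rescaling $\epsilon$ in Theorem 6.4, we obtain our main result.

**Corollary 7.2.** *Fix $p\in[1,\infty)$. For all $n,k,\epsilon$, a good matrix can be found with $\tilde O_p(Q_p)$ queries. For $k\le c_pn$ and $\epsilon\le c_p$, every algorithm needs $\Omega_p(Q_p)$ queries if $p\ge2$, and $\Omega_p(Q_p/\log n)$ queries if $p<2$.*

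## 8 Conclusions

We have found the entry query complexity of SPSD low rank approximation in every fixed Schatten norm, up to logarithmic factors. We did not optimize the logarithms or the dependence on $p$. MASC as written does not run in sublinear time, and its output need not be SPSD. It would be interesting to obtain both properties with the same number of queries.

## Appendix A. Preliminaries

We use the matrix Bernstein inequality [16] in the following form.

**Theorem A.1.** *Let $Z_t$ be independent centered random matrices of dimensions at most $n^2$. Suppose that $\|Z_t\|\le b$, and that $\|\sum_t\mathbb EZ_tZ_t^\top\|$ and $\|\sum_t\mathbb EZ_t^\top Z_t\|$ are at most $v$. Then w.h.p. $\|\sum_tZ_t\|=O(\sqrt{v\log n}+b\log n)$.*

**Corollary A.2.** *Let $s>0$, and let $\widehat K$ be the average of at least $\ell b/s$ i.i.d. SPSD matrices with mean $K$ and norm at most $b$. Then w.h.p.*
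$$-\tfrac12(K+sI)\preceq\widehat K-K\preceq\tfrac12(K+sI).$$

This follows from Theorem A.1 after conjugating by $(K+sI)^{-1/2}$. We also use the inequalities of Weyl, Ky Fan and Davis–Kahan, Cauchy interlacing, and Hölder's inequality for Schatten norms [17].

## Appendix B. Noisy matrix products: Proofs for Section 5

**Proof of Lemma 5.1.** Perform $\ell nq$ trials. In each trial draw $(i,j)$ from $\omega\otimes\omega$, query it, and accept $j$ with probability $T_{ij}^2/(n\tau^2\omega_i\omega_j)$. This is at most one by (1).

A trial accepts $j$ with probability $r_j/(n\tau^2)$. So w.h.p. at most $2\ell q$ trials accept, and a column with $r_j>\eta_0^2$ is missed with probability at most $e^{-\ell}$.

Let $t_j$ be column $j$ of $T$. Associate the matrix $n\tau^2t_jt_j^\top/r_j$ with a trial that accepts $j$, and zero with a trial that rejects. These matrices have mean $T^2$ and norm at most $n\tau^2$. Apply Corollary A.2 with $s=\eta_0^2$. For a unit vector $x$ orthogonal to the accepted columns it gives $\|Tx\|^2\le\frac12(\|Tx\|^2+\eta_0^2)$. ∎

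**Proof of Lemma 5.2.** Start with weights $a_j=1/n+\omega_j$ and the projection $P_0=I_m$. In round $t$, let $m_t=\operatorname{rank}P_t$ and add $\|P_tx_j\|^2/m_t$ to each $a_j$. The total weight grows by at most one. The matrix
$$K_t=\sum_j\frac{r_j}{a_j}P_tx_jx_j^\top P_t$$
now has trace at most $m_t\tau^2$.

Estimate $K_t$ by averaging $\frac{T_{ij}^2}{\omega_i\omega_ja_j}P_tx_jx_j^\top P_t$ over $\ell nm$ draws from $\omega\otimes\omega$. Each term has norm at most $nm\tau^2$. Corollary A.2, applied on the range of $P_t$ with $s=\tau^2$, gives
$$\operatorname{tr}\widehat K_t\le2m_t\tau^2,\qquad K_t\preceq2\widehat K_t+\tau^2P_t.$$
Let $P_{t+1}$ project onto the eigenvectors of $\widehat K_t$ with eigenvalue above $4\tau^2$. Then $m_{t+1}\le m_t/2$, and the compression of $K_t$ to the range of $P_t-P_{t+1}$ has norm at most $9\tau^2$.

The projection becomes zero after $h\le\log_2m+1$ rounds. Weights only increase, so the final matrix $\sum_jr_jx_jx_j^\top/a_j$ has $h$ diagonal blocks, each of norm at most $9\tau^2$. Being SPSD, it has norm at most $9h\tau^2$. Since $\sum_ja_j\le h+2$, normalizing the weights gives (2) with $\kappa=9h(h+2)$. ∎

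**Proof of Theorem 5.3.** Step 2 makes at most $2gnq$ queries w.h.p. The entries of $\Delta=\widehat T-T$ are independent and centered, and they vanish in the rows indexed by $S$. They satisfy
$$\mathbb E\Delta_{ij}^2\le\frac{T_{ij}^2}{gnq\,\pi_i\pi_j},\qquad|\Delta_{ij}|\le\frac{|T_{ij}|}{gnq\,\pi_i\pi_j}.$$

Fix any $Y$ with $\|Y\|\le1$ and set $\beta=\max_{i\notin S}\|y_i\|^2/\pi_i$. By (2), $\beta\le\kappa n$. We apply Theorem A.1 to $Y^\top E=\sum_{ij}\Delta_{ij}y_ix_j^\top$. By (1), (2) and $r_i\le\eta_0^2$, its two variance terms and its largest summand satisfy
$$v_1\le\frac{\kappa m}{gnq}\Big\|\sum_i\frac{r_i}{\pi_i}y_iy_i^\top\Big\|\le\frac{\kappa^2}{g}\cdot\frac mq\,\eta_0^2,$$
$$v_2\le\frac{\beta}{gnq}\Big\|\sum_j\frac{r_j}{\pi_j}x_jx_j^\top\Big\|\le\frac\kappa g\cdot\frac\beta n\,\eta_0^2,\qquad b\le\frac{\kappa^{3/2}}g\sqrt{\frac{\beta m}{nq}}\;\eta_0.$$

* For (a), take $Y=I$.
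* For (b), take $Y=X$. Then $\beta\le\kappa m$, and (2) improves the first bound to $v_1\le(\kappa^2/g)(m/n)\eta_0^2$.
* For (c), $Y$ is a single column. The second variance matrix then has trace $v_1$, so $v_2\le v_1$.
* For (d), we have $\beta\le\kappa nm/q$.

In each case the claim follows from $m\le2\ell q$ and the choice of $g$. ∎

**Proof of Corollary 5.4.** Let $\bar A^\circ$ and $T^\circ$ be the matrices before $S_0$ was exposed. Let $X_0$ be an orthonormal basis for the span of the columns of $T^\circ$ indexed by $S_0$. The matrix
$$\bar A^\circ+\big(\mathrm{PRODUCT}(X_0,\emptyset)-\bar A^\circ X_0\big)X_0^\top$$
differs from $A$ by $T^\circ(I-X_0X_0^\top)-EX_0^\top$, which has norm at most $2\eta_0$. Let $\widehat A$ be its symmetric part and set $\eta=\max\{2\eta_0,\widehat\lambda_{2q+1}\}$. The bound on $\eta$ follows from $\lambda_{2q+1}\le\tau_q/\sqrt q$ and $\tau\le7\tau_q$. ∎

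## Appendix C. Accuracy of the moments: Proof of Lemma 6.1

Consider ITERATE started at $XF$, where $\|F\|\le1$. Let $E_j$ be the error of its $j$th product, multiplied by $\rho^j$. By Theorem 5.3(a), (3) and induction,
$$\|E_j\|\le\eta\rho^j,\qquad\|W_j\|\le2\eta\rho^j,\qquad W_j=D^jCF+\sum_{l\le j}D^{j-l}PE_l.\tag{5}$$
Since $2\eta\le\rho$, every input to PRODUCT has norm at most one.

**Step 2.** Here $F=I$. Since $\|W_j\|_F^2\le4m\eta^2\rho^{2j}$, each $j$ contributes at most $4q$ indices to $S$. Apply Theorem 5.3(c) to the rows of $D^{j-l}P$. It shows that every row of $W_j-D^jC$ has norm at most
$$\sum_{l\le j}(\rho/2)^{j-l}\rho^l\eta\sqrt{m/q}\le2\eta\rho^j\sqrt{m/q}.$$
So for each $j\le J$, the matrix $D^jC/(3\eta\rho^j)$ meets the hypothesis of Theorem 5.3(d) for this $S$.

**Step 3.** We have $X^\top AW_j=C^\top W_j$. By (5) and Theorem 5.3(d),
$$\|X^\top AW_j-\Gamma_j\|\le\sum_{l\le j}\|(D^{j-l}C)^\top E_l\|\le3\xi_j.$$
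To estimate $X^\top AW_j$, call PRODUCT on $X'=[X,\ W_j/(2\eta\rho^j)]/\sqrt2$. Multiply the output on the left by $X'^\top$ and rescale the off-diagonal block. By Theorem 5.3(b) the error is at most $4\eta^2\rho^j\sqrt{2m/n}\le6\xi_j$. The same part, applied to $X$ and followed by symmetrization, gives $\widehat H$. The pair $(C,D)$ is then feasible in step 4. ∎

To carry out step 4, take SPSD variables $G_t$ for $t\in\{0,\rho/(2n),\dots,\rho/2\}$, with $\sum_tG_t\preceq\eta^2I$ and $\widetilde\Gamma_j=\sum_tt^jG_t$. Then stack the matrices $G_t^{1/2}$ to form $\widetilde C$, and set $\widetilde D=\bigoplus_ttI_m$. Rounding the eigenvalues of $D$ to this grid changes $\Gamma_j$ by at most $\xi_j$, so the problem remains feasible.

## Appendix D. Accuracy of the extension: Proof of Lemma 6.2

Define
$$\delta=\eta\sqrt{m/n}+\sum_{j\ge0}(j+1)\,\|\Gamma_j-\widetilde\Gamma_j\|\,(2\rho)^{-j-1}.$$
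Both $\Gamma_j$ and $\widetilde\Gamma_j$ are SPSD with norm at most $\eta^2(\rho/2)^j$. This gives $\delta\le1.04\eta\le\lambda/90$. It also gives $\|\Gamma_j-\widetilde\Gamma_j\|\le\xi_j$ for $j>J$. For $j\le J$ that difference is at most $19\xi_j$, and (4) follows.

**Transferring the eigenvectors.** Let the diagonal matrix $M$ hold *all* eigenvalues of $\widetilde A$ that are at least $\lambda/2=2\rho$, in decreasing order. Let $F$ hold the first $m$ rows of the corresponding eigenvectors. The $k'$th eigenvalue of $\widehat H$ is at least $\lambda-2\eta$. By interlacing, $M_1\succeq0.98\lambda I$, so $M_1$ and $F_1$ are the leading parts of $M$ and $F$.

The eigenvector equation shows that the remaining rows of the eigenvectors are $\sum_j\widetilde D^j\widetilde CFM^{-j-1}$. Consequently
$$FM=\widehat HF+\sum_j\widetilde\Gamma_jFM^{-j-1},\qquad I=F^\top F+\sum_{j,l}M^{-j-1}F^\top\widetilde\Gamma_{j+l}FM^{-l-1}.$$
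Put $V=XF+\sum_jD^jCFM^{-j-1}$ and $G=V^\top V$. By (3) and these two identities,
$$AV-VM=X\Big[(H-\widehat H)F+\sum_j(\Gamma_j-\widetilde\Gamma_j)FM^{-j-1}\Big],$$
$$(G-I)M=\sum_{j,l}M^{-j-1}F^\top(\Gamma_{j+l}-\widetilde\Gamma_{j+l})FM^{-l}.$$
Both matrices have norm at most $\delta$. In particular, $\|G-I\|\le1/45$.

Let $U=VG^{-1/2}$, which has orthonormal columns. Since $G^{1/2}-I=(G^{1/2}+I)^{-1}(G-I)$, we have $\|(G^{1/2}-I)M\|\le\delta$. Also
$$AU-UM=(AV-VM)G^{-1/2}+U(G^{1/2}M-MG^{1/2})G^{-1/2}.$$
Therefore
$$\|(V-U)M\|\le\delta,\qquad\|AU-UM\|\le4\delta.\tag{6}$$

**No large direction is missed.** Let $x$ be a unit vector orthogonal to the range of $V$, and put $a=X^\top x$. From $MV^\top x=0$ we get
$$\|MF^\top a\|\le\Big\|\sum_jD^jCFM^{-j}\Big\|\le2\eta.$$
Evaluating the quadratic form of $\widetilde A$ at $(a,0)$ gives
$$a^\top\widehat Ha\le a^\top FMF^\top a+\tfrac\lambda2\|a\|^2\le2\eta+\tfrac\lambda2\|a\|^2.$$
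By (3) and $\|H-\widehat H\|\le\eta$, it follows that $x^\top Ax\le\lambda/2+5\eta\le0.55\lambda$.

Now set
$$A'=UMU^\top+(I-UU^\top)A(I-UU^\top).$$
By (6), $\|A-A'\|\le8\delta$. Let $U_1$ be the first $k'$ columns of $U$ and let $\Pi=U_1U_1^\top$. Since $0.55\lambda<0.98\lambda$, the top $k'$ eigenpairs of $A'$ are $(U_1,M_1)$.

**The singular values of $R$.** The matrix $Y_0$ differs from the first $k'$ columns of $VM$ by at most $\eta\sum_{j>J}4^{-j}\le\delta$. With (6) this gives $\|Y_0-AU_1\|\le6\delta$. So $\|R-A'(I-\Pi)\|\le17\delta$, and Weyl's inequality gives $e_i\le25\delta$. Since $A-R$ has rank at most $k'$, we also have $e_i\ge0$.

Finally, (6) and Weyl's inequality give $\|\Pi A(I-\Pi)\|\le4\delta$ and $\operatorname{tr}(\Pi A)\ge\sum_{i\le k'}\lambda_i-12k\delta$. Hence
$$\|R\|_1\le\operatorname{tr}\big((I-\Pi)A\big)+4k\delta+9k\delta\le\sum_{i>k'}\lambda_i+25k\delta.\qquad∎$$

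## Appendix E. Absorbing the noise: Proof of Lemma 6.3

Scale so that $\zeta=1$, and write $s=p/2$ and $N=EE^\top$. If $s\le1$, Rotfel'd's inequality [17] gives $\operatorname{tr}(K+N)^s\le\operatorname{tr}K^s+\operatorname{tr}N^s$, and $\operatorname{tr}N^s\le k$.

Let $s>1$ and $t=\lfloor s\rfloor$. Convexity of the trace function and the bound $x^{s-1}\le1+x^t$ give
$$\operatorname{tr}(K+N)^s-\operatorname{tr}K^s\le s\operatorname{tr}\big[N(K+N)^{s-1}\big]\le sk+s\operatorname{tr}\big[N(K+N)^t\big].$$
The last trace is a sum of $2^t$ terms of the form $\operatorname{tr}\prod_i(E^\top K^{a_i}E)$, with $a=\sum_ia_i\le t$. A term with $a=0$ is at most $k$.

For $a>0$, apply Hölder's inequality with exponents $a/a_i$, using the operator norm when $a_i=0$. Since $E$ is a contraction, Jensen's inequality in an eigenbasis of $E^\top K^{a_i}E$ gives
$$\operatorname{tr}(E^\top K^{a_i}E)^{a/a_i}\le\operatorname{tr}(E^\top K^aE).$$
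So the term is at most
$$\operatorname{tr}(E^\top K^aE)\le k+\operatorname{tr}(E^\top K^sE)\le k+\frac kq\operatorname{tr}K^s.\qquad∎$$

## Appendix F. Query complexity of MASC: Proof of Theorem 6.4

MASC calls PRODUCT $O(\log n)$ times, which gives the query bound. Beyond Proposition 4.1 we use $O(n\log^2n)$ events that hold w.h.p. None of them depends on $p$ or $\epsilon$.

**The size of $\eta$.** If $p\le2$, then
$$\tau_q^2\le\lambda_q^{2-p}\,\mathrm{OPT}^p,\qquad\lambda_q\le(q/2)^{-1/p}\,\mathrm{OPT}.$$
If $p>2$, Hölder's inequality gives $\tau_q^2\le n^{1-2/p}\,\mathrm{OPT}^2$. In both cases, $q_p\le q<n$ implies
$$q\ge k/\epsilon,\qquad k\eta^p\lesssim\epsilon\,\mathrm{OPT}^p.\tag{7}$$
The eigenvalues $\lambda_i$ with $k'<i\le k$ are at most $101\eta$. Hence $\|A-A_{k'}\|_p^p\le(1+O_p(\epsilon))\,\mathrm{OPT}^p$. This settles the case $k'=0$. Otherwise, scale so that $\|A-A_{k'}\|_p=1$. It remains to show that $\|A-B\|_p^p\le1+O_p(\epsilon)$.

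**The noiseless error.** Let $\theta=\min\{\lambda,k^{-1/p}\}$. By (7), $\eta\lesssim\theta$. Since $\lambda_m\ge0.09\lambda$, we have $m\le k+(0.09\lambda)^{-p}\lesssim\theta^{-p}$. Hölder's inequality and $\lambda_{k'+1}\le1.01\lambda$ give $\sum_{i\le k}\lambda_{k'+i}^{p-1}\lesssim k\theta^{p-1}$. So Lemma 6.2 yields
$$\|R\|_p^p-1\lesssim\sum_ie_i\big(\lambda_{k'+i}^{p-1}+\delta^{p-1}\big)\lesssim k\delta\theta^{p-1}+k\eta^p\lesssim T_1+T_2+\epsilon,$$
where
$$T_1=\frac{k\eta\,\theta^{p/2-1}}{\sqrt n},\qquad T_2=\frac{k\eta^2\theta^{p/2-2}}{\sqrt q}.$$

* If $p\le2$, then $T_1\lesssim k\eta^{p/2}/\sqrt q\lesssim\epsilon$ by (7).
* If $p>2$, use $\theta\le k^{-1/p}$ and $\eta^2\lesssim n^{1-2/p}/q$. They give $T_1^2\lesssim k(k/n)^{2/p}/q\le\epsilon^2$.
* If $p\le4$, then $T_2\lesssim k\eta^{p/2}/\sqrt q\lesssim\epsilon$.
* If $p>4$, then $T_2^2\lesssim k\epsilon^{4/p}/q$. The geometric mean of the two terms of $q_p$, with weights $2/p$ and $1-2/p$, equals $k\epsilon^{-2+4/p-4/p^2}$. Since $q$ is at least this mean, $T_2\lesssim\epsilon$.

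Thus $\|R\|_p^p\le1+O_p(\epsilon)$.

**The noise.** By (5), step 6 computes $Y=Y_0+E$, where
$$E=\sum_{l\le j\le J}D^{j-l}PE_lM_1^{-j}.$$
Sum the geometric series and apply Theorem 5.3(a) and (c). W.h.p. $\|E\|\le4\eta$, and $\|y^\top E\|\le4\eta\sqrt{k/q}$ for every $y$ in an eigenbasis of $RR^\top$. Here we use that $R$ is determined before step 6.

The matrices $A(I-U_1U_1^\top)$ and $(Y-AU_1)U_1^\top$ have orthogonal row spaces. Therefore
$$(A-YU_1^\top)(A-YU_1^\top)^\top\preceq RR^\top+2EE^\top.$$
By Lemma 6.3 and (7),
$$\|(I-ZZ^\top)A\|_p^p\le\|A-YU_1^\top\|_p^p\le1+O_p(\epsilon).$$
If $E'$ is the error of the product in step 7, then
$$(A-B)^\top(A-B)=A(I-ZZ^\top)A+E'E'^\top.$$
One more application of Theorem 5.3(a), (c) and Lemma 6.3 completes the proof. ∎

## Appendix G. Lower bounds: Proof of Theorem 7.1

Suppose that the algorithm makes at most $Q$ queries. We regard its random bits as part of the transcript. Let $\Pi$ be a rank $k$ orthogonal projection whose range contains the row space of the output $B$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $(I-\Pi)A(I-\Pi)$.

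By interlacing, $\nu_i\ge\lambda_{k+i}$. Also $\sum_i\nu_i^p\le\|A-B\|_p^p$. So a good output satisfies
$$\sum_i(\nu_i^p-\lambda_{k+i}^p)\le2^p\epsilon\,\mathrm{OPT}^p,\tag{8}$$
and every term on the left is nonnegative.

### G.1 Proof of part (a)

Let $h$ be the least positive integer with $(h/2)^p>1+2^p\epsilon n/k$. For small $c_p$ we have $kh\le n/2$. Choose $k$ disjoint sets of size $h$ uniformly at random. Let $u_a$ be supported on the $a$th set, with independent entries $\pm h^{-1/2}$. Let $A$ equal $h\sum_au_au_a^\top$ on the union of these sets and the identity elsewhere. Its diagonal is constant, $\lambda_{k+1}=1$, and $\mathrm{OPT}^p\le n$.

We have $\sum_{i\le k}\nu_i\ge h\sum_a(1-\|\Pi u_a\|^2)$. By convexity and (8), a good output has $\sum_a\|\Pi u_a\|^2\ge k/2$.

Fix $a$, condition on the other blocks, and run the algorithm with block $a$ replaced by the identity. This run is independent of $u_a$. It agrees with the true run unless it queries an off-diagonal entry of that block, which has probability at most $4Qh^2/n^2$. The conditional expectation of $u_au_a^\top$ is at most $(2/n)I$. Hence
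$$\mathbb E\|\Pi u_a\|^2\le4Qh^2/n^2+2k/n.$$
The average of the left side over $a$ is at least $1/3$. So $Q=\Omega(n^2/h^2)$, which is the claim. ∎

### G.2 Proof of part (b)

**The instance.** For a small absolute constant $c$, set
$$g=\lfloor c/\epsilon\rfloor,\qquad r=kg,\qquad n'=n-r,\qquad s=n'/r.$$
The first $r$ indices are *anchors*, and anchor $j$ has type $j$. Each of the other $n'$ indices receives an independent uniform type in $[r]$ and an independent uniform sign.

Let $w_j$ equal $1$ at anchor $j$, equal $\pm s^{-1/2}$ at the other indices of type $j$ according to their signs, and vanish elsewhere. Split the anchors into $k$ groups of size $g$, with normalized indicator vectors $u_a$. Set
$$A=6\sum_{a\le k}u_au_a^\top+\sum_{j\le r}w_jw_j^\top.$$

Since $s\ge(\log n)/(2c)$, with probability at least $0.99$ every $t_j=\|w_j\|^2$ lies in $[1,3]$. On this event
$$\lambda_k\ge6,\quad\lambda_{k+1}\le3,\quad\lambda_r\ge1,\quad\operatorname{rank}A\le r+k,\quad\mathrm{OPT}^p\le9r.$$
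The matrix has one diagonal block for each group. The top eigenvalue $\mu$ of block $a$ lies in $[6,9]$, and its unit eigenvector $v$ is proportional to
$$u_a+g^{-1/2}\sum_{j\text{ in group }a}\frac{w_j}{\mu-t_j}.$$
This vector has norm at most $2$. So $v$ has squared mass at least $1/4$ on the anchors, and $v_i^2\ge k/(256n')$ at every other index of its block.

**A good output locates the top eigenspace.** Let $\Pi^\star$ project onto the top $k$ eigenvectors, and write $e_i=\nu_i-\lambda_{k+i}$. The eigenvalue gap gives
$$\sum_ie_i=\operatorname{tr}\big((\Pi^\star-\Pi)A\big)\ge\tfrac32\|\Pi-\Pi^\star\|_F^2.$$
The $i$th term of (8) is at least $e_i$ for $i\le r-k$, and it is always at least $e_i^p$. Moreover $e_i=0$ for $i>r+k$. The right side of (8) is $O(ck)$. So Hölder's inequality gives $\|\Pi-\Pi^\star\|_F^2=O(\sqrt c\,k)$.

**Most signs stay hidden.** Call a non-anchor $i$ *revealed* if some queried off-diagonal entry in row or column $i$ is nonzero. Compare the true run with the run in which all those entries are zero. The latter is independent of the type of $i$. So the first $\lfloor r/100\rfloor$ queries involving $i$ reveal it with probability at most $1/100$. At most $200Q/r$ indices are involved in more queries than that.

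Suppose that $Q\le n'r/20000$. Then with probability at least $0.96$, at most half of the non-anchors are revealed. Obtain $A'$ by redrawing the signs of the unrevealed indices. Given the transcript, the types and the revealed signs, $A$ and $A'$ are i.i.d. So the output is good for both with probability at least $4/9$.

On the other hand, with probability at least $0.9$, all $t_j\le3$ and at least $n'/5$ signs change. Consider the entries of $\Pi^\star$ between the changed indices and the anchors. They show that the two top projections are at squared Frobenius distance at least $k/1280$. For small $c$ the output cannot be good for both, a contradiction. Hence $Q=\Omega(nr)=\Omega(nk/\epsilon)$. ∎

### G.3 Proof of part (c)

**The instance.** Let $m=Lk$ for a large absolute integer $L$. By padding with zeros we may assume that $m$ divides $n$. Let the columns of $U$ be the normalized indicators of $m$ equal blocks of indices. Put
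$$\lambda=(n/k)^{1/p},\qquad\gamma=\gamma_0\max\{\epsilon\lambda,\sqrt{m/n}\},$$
where $\gamma_0$ is large depending on $p$ and $L$. We choose $c_p$ last, so that $\lambda$ is large, $\epsilon$ is small and $\gamma_0\sqrt{m/n}\le1$. If $\gamma>1$, the claimed bound is $O_p(nk)$ and follows from part (a). So assume $\gamma\le1$.

Let $W$ and $\Theta$ be independent GOE matrices of sizes $n$ and $m$. Their off-diagonal variances are $1/n$ and $\gamma^2/m$, and their diagonal variances are twice as large. Set
$$A=U(\lambda I+\Theta)U^\top+3I+W.$$
In an orthonormal basis extending $U$, write $A=\begin{pmatrix}H&C^\top\\C&D\end{pmatrix}$. The matrix $C$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $D$.

With probability at least $0.95$, all of the following hold:
$$\|W\|\le3,\qquad\|U^\top WU\|\le3\sqrt{m/n},\qquad\|\Theta\|\le3\gamma,\qquad\lambda_k(\Theta)\ge\gamma,$$
$$\min_{a\in\mathbb R}\|C^\top(zI-D)^{-1}C-aI\|=O(\sqrt{m/n})\quad\text{for all }z\ge12.\tag{9}$$
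The first line follows from the GOE norm bound and the semicircle law [18], since $m\ge L$ is large. For (9), condition on $D$ with $\|D\|\le6$. The Hanson–Wright inequality and a net of the unit sphere [19] give
$$\mathbb E\,\|C^\top D^jC-n^{-1}\operatorname{tr}(D^j)I\|=O(6^j\sqrt{m/n}).$$
Sum these with weights $12^{-j}$, apply Markov's inequality, and expand the resolvent in powers of $D$.

On this event $A$ is SPSD, $\lambda_m\ge\lambda/2$, $\lambda_{m+1}\le6$ and $\mathrm{OPT}^p\lesssim k\lambda^p$. With probability at least $0.6$, the event holds and the output is good. We assume both in the next two paragraphs.

**The top eigenspace carries $\Theta$.** By Davis–Kahan, the top $m$ dimensional eigenspace has an orthonormal basis $V$ with $\|V-U\|=O(1/\lambda)$. In the basis above, write $V=\binom FG$. Write $M=V^\top AV=zI+\Xi$ with $z=\lambda_m$, so that $\Xi$ is singular. The equation $AV=VM$ gives
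$$F\Xi=\big(H-zI+C^\top(zI-D)^{-1}C\big)F-C^\top(zI-D)^{-1}G\,\Xi.$$
Multiply on the left by $F^{-1}=I+O(1/\lambda)$ and use (9). For some scalar $\alpha$,
$$\chi:=\|\Xi-\alpha I-\Theta\|=O\big(\sqrt{m/n}+(\gamma+\|\Xi\|)/\lambda\big).$$
Since $\Xi$ is singular, $|\alpha|\le3\gamma+\chi$, and so $\|\Xi\|\le6\gamma+2\chi$. For large $\gamma_0$ and $\lambda$ it follows that $\chi\le\gamma/10$.

**A good output correlates with $\Theta$.** Let $K=V^\top\Pi V$. Let $\Pi_0$ be a rank $k$ orthogonal projection on $\mathbb R^m$ whose range contains that of $K$, so that $K\preceq\Pi_0$.

The space $V(\ker\Pi_0)$ has dimension $m-k$ and lies in $\ker\Pi$. By Ky Fan's principle and (8),
$$\operatorname{tr}\big(M(I-\Pi_0)\big)\le\sum_{i\le m-k}\nu_i\le\sum_{i=k+1}^m\lambda_i+O_p(\epsilon k\lambda).$$
Together with $\chi\le\gamma/10$ and $\lambda_k(\Theta)\ge\gamma$, this gives $\operatorname{tr}(\Theta\Pi_0)\ge0.7k\gamma$.

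Since $A\succeq\lambda_mVV^\top$, the $i$th largest eigenvalue of $I-K$ is at most $\nu_i/\lambda_m$. The $k$ smallest eigenvalues of $I-K$ sum to $\operatorname{tr}(\Pi_0-K)$. By (8) and Hölder's inequality,
$$\|\Pi_0-K\|_1\le\frac2\lambda\sum_{i=m-k+1}^m\nu_i\lesssim k\big(1/\lambda+\epsilon^{1/p}\big).$$
Put $\Phi=U^\top\Pi U$. Then $\|K-\Phi\|_1\le2k\|V-U\|=O(k/\lambda)$. As $\|\Theta\|\le3\gamma$, for small $c_p$ we get $\operatorname{tr}(\Theta\Phi)\ge k\gamma/2$. Therefore
$$\mathbb E\,[\operatorname{tr}(\Theta\Phi)]^2\ge0.15\,k^2\gamma^2.\tag{10}$$

**Few queries give little correlation.** Up to a known shift, each new query returns $(m/n)\Theta_{ab}$ for a known pair $(a,b)$, plus independent Gaussian noise of variance at least $1/n$. Given the transcript, the upper triangular entries of $\Theta$ are therefore independent Gaussians.

A query lowers one posterior variance by at most $(2\gamma^2/m)^2\,m^2/n=4\gamma^4/n$. So the posterior mean $\bar\Theta$ satisfies $\mathbb E\|\bar\Theta\|_F^2\le8\gamma^4Q/n$.

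The matrix $\Phi$ is determined by the transcript, and $\|\Phi\|_F^2\le k$. Splitting into posterior mean and variance gives
$$\mathbb E\,[\operatorname{tr}(\Theta\Phi)]^2\le8k\gamma^4Q/n+2\gamma^2/L.$$
For $L\ge40$, comparison with (10) gives $Q\ge nk/(80\gamma^2)$. Substituting the value of $\gamma$ proves the claim. ∎

## References

[1] C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. FOCS, 2017. arXiv:1704.03371.

[2] A. Bakshi, N. Chepurko and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. FOCS, 2020. arXiv:1912.04177.

[3] E. N. Epperly. Make the most of what you have: Resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929, 2025.

[4] C. Musco and C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017. arXiv:1605.07583.

[5] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.

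[6] Y. Li and D. P. Woodruff. Input-sparsity low rank approximation in Schatten norm. ICML, 2020.

[7] A. Bakshi, K. L. Clarkson and D. P. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC, 2022.

[8] A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. Journal of the ACM, 2004.

[9] M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. Journal of the ACM, 2007.

[10] R. Bhattacharjee, E. N. Epperly, C. Musco and A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503, 2026.

[11] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. Journal of the ACM, 2007.

[12] W. Kong and G. Valiant. Spectrum estimation from samples. Annals of Statistics, 2017.

[13] Y. Chen, C. Cheng and J. Fan. Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. Annals of Statistics, 2021.

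[14] M. Fernández, D. P. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. ICML, 2019. arXiv:1905.06394.

[15] A. Bhargava, R. Ganti and R. Nowak. Active algorithms for preference learning problems with multiple populations. arXiv:1603.04118, 2016.

[16] J. A. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

[17] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[18] G. W. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
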